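# The approximation threshold of joint distribution optimal transport for norm-bounded regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint distribution optimal transport (JDOT) adapts a predictor by minimizing a non-convex objective, in which a parameter $\alpha$ weighs feature displacement against label loss. We determine how well this objective can be minimized in polynomial time. We consider real labels, arbitrary dimension, and predictors of norm at most $L$ for the linear or Gaussian kernel, with $\alpha$ and $L$ fixed. Unless P = NP, the approximation threshold is exactly $1+2L/\alpha$ for Euclidean distance with absolute loss, and exactly $1+L^2/\alpha$ when both are squared. In the first case the threshold is attained by training on the source and ignoring the target. Against solutions that are $\lambda$-Lipschitz along their transport plan, with $0<\lambda\le L$, the thresholds are given by the same formulas with $\lambda$ in place of $L$. For the absolute loss we also find the exact worst-case quality of the fixed points of block coordinate descent. All results are worst-case statements about the training objective.

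## 1 Introduction

Many domain adaptation methods are justified in two steps. One bounds the target error by a quantity that can be computed without target labels, and one then minimizes that quantity. The second step needs a guarantee of its own, since the bound is evaluated at the predictor that the algorithm actually returns.

JDOT, due to Courty, Flamary, Habrard and Rakotomamonjy [1], is a prominent example. It labels the target sample with a candidate $f$ and computes the cost of transporting the labeled source sample onto the result. This cost is the leading term of their target-error bound. They minimize it by alternating between the plan and the predictor, and show that limit points are critical. Later work extended the method to deep networks [2]. Other transport bounds on the target error appear in [3, 4, 5]. To our knowledge, it has remained unknown how far a critical point can be from the optimum, and how much better any efficient algorithm could do.

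**Contributions and outline.** We answer the second question for norm-bounded linear and Gaussian kernel regression (Section 2). We prove an NP-hardness result that holds even when the source and target inputs differ in a single point (Section 3). We then give an algorithm whose ratio matches it (Section 4). For the absolute loss, which is the setting of the bound in [1], no efficient algorithm has a better worst-case constant ratio than not adapting at all, unless P = NP. In contrast, binary labels with squared loss and bounded features admit an approximation scheme. Finally, we answer the first question for the absolute loss (Section 5).

## 2 The JDOT objective

We are given source data $(x_i^s,y_i)\in\mathbb R^d\times\mathbb R$ for $i\le N_s$, and target inputs $x_j^t\in\mathbb R^d$ for $j\le N_t$. Let $\Delta$ be the set of couplings of the two uniform distributions. For $p\in\{1,2\}$, a function $f$ and $\gamma\in\Delta$, put

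$$D(\gamma)=\sum_{ij}\gamma_{ij}\|x_i^s-x_j^t\|^p,\qquad B(f,\gamma)=\sum_{ij}\gamma_{ij}|y_i-f(x_j^t)|^p .$$

The objective of [1, Eq. (5)] is

$$J(f,\gamma)=\alpha D(\gamma)+B(f,\gamma),\qquad J(f)=\min_{\gamma\in\Delta}J(f,\gamma).$$

For $p=1$ the cost is a metric, as the target-error bound of [1] requires. The case $p=2$ is the one used there for least-squares regression.

Our hypothesis classes are the balls

$$\mathcal H_L=\{x\mapsto\langle w,\Phi(x)\rangle:\ \|w\|\le L\},$$

where $\Phi$ is a 1-Lipschitz map into a Hilbert space whose kernel can be evaluated efficiently. Examples are the linear kernel and the Gaussian kernel $e^{-\|x-x'\|^2/2}$. Every member of $\mathcal H_L$ is $L$-Lipschitz. We write

$$\mathrm{OPT}=\min_{f\in\mathcal H_L}J(f),\qquad \kappa=L^p/\alpha,\qquad c_1=2,\qquad c_2=1 .$$

A distinctive idea of [1] is to ask for Lipschitz behavior only between points that the plan couples. We apply it to candidate solutions.

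**Definition (transferable pair).** A pair $(f,\gamma)$ is $\lambda$-transferable if $|f(x_i^s)-f(x_j^t)|\le\lambda\|x_i^s-x_j^t\|$ whenever $\gamma_{ij}>0$. We denote by $\mathrm{OPT}_\lambda$ the minimum of $J(f,\gamma)$ over such pairs with $f\in\mathcal H_L$.

This is probabilistic transfer Lipschitzness with $\phi(\lambda)=0$. Note that $\mathrm{OPT}_L=\mathrm{OPT}$.

**Computational conventions.** The parameters $\alpha,L,\lambda,\varepsilon$ are fixed positive rationals. The samples and the dimension form the input. Our algorithms solve polynomially many convex programs, which are finite-dimensional by the representer theorem, and we treat these as solved exactly. The gap in our lower bound is inverse polynomial, so that bound also applies to algorithms with exponentially small numerical error.

**Relation to regression without correspondence.** Taking $p=2$, $\alpha=0$, $N_s=N_t$ and unconstrained linear predictors gives shuffled linear regression. Deciding whether its optimum is zero is NP-hard [6, 7], and it has an approximation scheme in fixed dimension [7]. Those results concern the limit $\kappa=\infty$, where moving mass is free. They do not determine the approximability at any finite $\kappa$.

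**Relation to geometric hardness results.** We encode Smooth Label Cover [8] by a linear subspace, as in Guruswami, Raghavendra, Saket and Wu [9] and Briët, Regev and Saket [10]. That step, Lemma A.1, is their argument. The new part of the reduction is the transport instance built on the subspace.

## 3 A Lower Bound on the Approximation Ratio

**Theorem 3.1.** *Fix $p\in\{1,2\}$, $\alpha>0$, $0<\lambda\le L$ and $\varepsilon>0$, and take the linear or the Gaussian kernel. Given rational samples and a rational $\tau>0$, it is NP-hard to distinguish between the following cases:*

- *(Yes) some $f\in\mathcal H_\lambda$ has $J(f)\le\tau$;*
- *(No) every $f\in\mathcal H_L$ has $J(f)>\big(1+c_p\lambda^p/\alpha-\varepsilon\big)\tau$.*

*This holds even when $N_s=N_t$, all inputs lie in the unit ball, and the target inputs are obtained from the source inputs by moving one point.*

*For the linear kernel, the statement with $c_p$ replaced by $1$ holds even when a member of $\mathcal H_\lambda$ fits the source labels exactly.*

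The proof is in Appendix A, and its idea is as follows. The displaced point forces one unit of mass to cross a long sequence of blocks. Each block offers several parallel tracks, and the unit advances by pushing every point on one track a step forward. This shifts the transported labels of that track by one. To avoid paying for the shift, the predictor must single out a track in each block. We choose the features so that singling out tracks in many blocks amounts to solving a Label Cover instance.

For the absolute loss, we also force the predictor's offsets in each block to sum to one. A predictor that cannot single out a track then pays twice: once for the shift that it misses, and once for the offsets that it wastes. This is the origin of $c_1=2$.

The theorem also applies to the penalized problem [1, Eq. (6)].

**Corollary 3.2.** *Fix $\alpha,\mu>0$ and $p=2$. For linear predictors $f_w$ and unrestricted rational samples, it is NP-hard to approximate $\min_w\{J(f_w)+\mu\|w\|^2\}$ within any constant factor.*

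*Proof.* Use Theorem 3.1 with $\varepsilon=1$, $\lambda\ge1$ and $L=\lambda^2$. Multiplying all inputs and labels by $s$ multiplies every $J(f_w)$ by $s^2$, so we may arrange that $\mu\lambda^2\le\tau\le4\mu\lambda^2$. In the Yes case the minimum is at most $2\tau$. In the No case it is at least
$$\min(\lambda^2\tau/\alpha,\ \mu L^2)\ge\lambda^2\tau\min(1/\alpha,1/4).$$
Now take $\lambda$ large. ∎

## 4 Learning at the Threshold

**An algorithm with the optimal ratio.** A source minimizer can be a poor JDOT solution because its slope along the transported pairs is wrong. We therefore guess the slope on a constant number of pairs, minimize the source loss subject to the guess, and keep the best candidate. The guarantee involves the variation of a predictor along a plan,

$$U(f,\gamma)=\sum_{ij}\gamma_{ij}|f(x_i^s)-f(x_j^t)|^p .$$

**Theorem 4.1.** *Let $p\in\{1,2\}$ and $q=\lceil15(1+\kappa)/\varepsilon\rceil$. By solving at most $(2qN_sN_t)^{q^4}$ convex regression problems and as many transport problems, one can find $\hat f\in\mathcal H_L$ such that*

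$$J(\hat f)\le(1+\varepsilon)J(f,\gamma)+c_p\,U(f,\gamma)\qquad\text{for all }f\in\mathcal H_L,\ \gamma\in\Delta .$$

The algorithm and the proof are in Appendix B. The exponent is large, but it depends on neither the dimension nor the sample sizes.

The last term is the one that transfer Lipschitzness controls. Suppose that the $\lambda$-Lipschitz inequality fails on $\gamma$-mass at most $\phi$, and that $f$ varies by at most $M$ on the samples. Then $U(f,\gamma)\le\lambda^pD(\gamma)+M^p\phi$.

**Corollary 4.2 (exact threshold).** *Fix $p\in\{1,2\}$, $\alpha>0$ and $0<\lambda\le L$, and take the linear or the Gaussian kernel. Consider the task of finding $\hat f\in\mathcal H_L$ with $J(\hat f)\le C\cdot\mathrm{OPT}_\lambda$. It can be done in polynomial time for every constant*

$$C>1+c_p\lambda^p/\alpha,$$

*and it is NP-hard for every positive constant $C<1+c_p\lambda^p/\alpha$.*

*Proof.* A $\lambda$-transferable pair has $U\le\lambda^pD\le(\lambda^p/\alpha)J$, so Theorem 4.1 gives the first claim. Members of $\mathcal H_\lambda$ are $\lambda$-transferable with every plan. Hence $\mathrm{OPT}_\lambda\le\tau$ in the Yes case of Theorem 3.1, and evaluating $J(\hat f)$ would separate the two cases. ∎

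For the absolute loss, the bound of [1] prescribes $\alpha=\lambda$. At that setting the threshold is exactly **3**.

**Ignoring the target.** Let $f_S$ minimize the source loss $S(f)=\frac1{N_s}\sum_i|y_i-f(x_i^s)|^p$ over $\mathcal H_L$. For all $f\in\mathcal H_L$ and $\gamma\in\Delta$, Minkowski's inequality gives

$$\big|B(f,\gamma)^{1/p}-S(f)^{1/p}\big|\le L\,D(\gamma)^{1/p}.\tag{1}$$

This is the standard comparison behind Wasserstein adaptation bounds [3, 4]. Applying it to both $f_S$ and $f$ yields

$$B(f_S,\gamma)^{1/p}\le B(f,\gamma)^{1/p}+2L\,D(\gamma)^{1/p}.\tag{2}$$

**Proposition 4.3.** *If $p=1$, then $J(f_S)\le(1+2\kappa)\mathrm{OPT}$. If $S(f_S)=0$, then $J(f_S)\le(1+\kappa)\mathrm{OPT}$ for both values of $p$.*

*Proof.* Let $(f,\gamma)$ be optimal. The first claim follows from (2), because $LD(\gamma)\le\kappa\,\mathrm{OPT}$. For the second, (1) gives $B(f_S,\gamma)\le L^pD(\gamma)$, so $J(f_S)\le(1+\kappa)\alpha D(\gamma)$. ∎

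By Theorem 3.1 with $\lambda=L$, no polynomial-time algorithm improves the first constant for the linear or Gaussian kernel, or the second for the linear kernel, unless P = NP. Yet $f_S$ never looks at the target sample.

**Binary labels.** The hard instances use many distinct label values. With labels $\pm1$ and the squared loss, the barrier disappears.

**Proposition 4.4.** *Let $p=2$, $y_i\in\{-1,1\}$ for all $i$, and $\|\Phi(x_j^t)\|\le1$ for all $j$. For fixed $\alpha,L,\varepsilon$, one can find in polynomial time $\hat f\in\mathcal H_L$ with $J(\hat f)\le(1+\varepsilon)\mathrm{OPT}$.*

The proof is in Appendix C.

## 5 Fixed points of block coordinate descent

Call $(f,\gamma)$ a *fixed point* if $f$ minimizes $J(\cdot,\gamma)$ over $\mathcal H_L$ and $\gamma$ minimizes $J(f,\cdot)$ over $\Delta$. Neither step of the alternating scheme can improve such a pair.

**Theorem 5.1.** *Let $p=1$. If $L<\alpha$, every fixed point satisfies*

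$$J(f,\gamma)\le\frac{\alpha+3L}{\alpha-L}\,\mathrm{OPT},$$

*and equality occurs for linear predictors on $\mathbb R$. If $L\ge\alpha$, there is an instance with linear predictors on $\mathbb R$ that has $\mathrm{OPT}=0$ and a fixed point of positive value.*

*Proof.* Let $(f^*,\gamma^*)$ be optimal. Write $D=D(\gamma)$, $D^*=D(\gamma^*)$ and $B^*=B(f^*,\gamma^*)$. From $J(f,\gamma)\le J(f,\gamma^*)$ and (1) we get $(\alpha-L)D\le(\alpha+L)D^*$. The optimality of $f$ and (1) give $B(f,\gamma)\le B(f^*,\gamma)\le B^*+L(D+D^*)$. Therefore

$$J(f,\gamma)\le B^*+\Big(\frac{(\alpha+L)^2}{\alpha-L}+L\Big)D^*=B^*+\frac{\alpha+3L}{\alpha-L}\,\alpha D^* ,$$

which proves the inequality.

For equality, take source inputs $\pm\kappa,\pm1$ with labels $L\,\mathrm{sign}(x)$. Let the target contain each of $\pm1$ twice. The predictor $Lx$ with a sign-preserving matching costs $(\alpha-L)/2$.

Now take $f(x)=-Lx$ and the matching $\pm\kappa\mapsto\mp1$, $\pm1\mapsto\pm1$. The source point $\kappa$ costs $\alpha+L$ at either destination. The source point $1$ costs $2L$ at its destination and $2\alpha$ at the other. By symmetry, the matching is optimal for $f$. Each target location receives the labels $L$ and $-L$ in equal amounts, so every member of $\mathcal H_L$ has loss $L$. The pair is thus a fixed point, and its value is $(\alpha+3L)/2$.

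If $L\ge\alpha$, let both samples be $\{-1,1\}$, with source labels $Lx$. Then $\mathrm{OPT}=0$. The predictor $-Lx$ with the matching that exchanges the two points has zero loss and value $2\alpha$. The identity matching would cost it $2L\ge2\alpha$, so this pair is a fixed point. ∎

## 6 Discussion and conclusion

In [1], the weight $\alpha$ is tied to a Lipschitz constant for statistical reasons. Our results show that the ratio between them also sets the computational limit of the method. For the regression problems studied here, convergence to a critical point cannot be upgraded to efficient global optimization, or to any constant ratio below $1+c_pL^p/\alpha$, unless P = NP. For the absolute loss, descent started at the source minimizer already has the optimal worst-case ratio, since it never increases the objective. An arbitrary fixed point has no finite ratio once $L\ge\alpha$.

These are multiplicative, worst-case statements about the objective. The hard instances are high-dimensional and have a small optimum. They give no lower bound on target error, and they are compatible with good performance on natural data. We leave open the thresholds for the hinge loss and for neural networks, and whether the exponent in Theorem 4.1 can be made independent of $\varepsilon$ and $\kappa$.

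## Appendix A: Proof of Theorem 3.1

Throughout, $\eta\le1/10$ is the reciprocal of a fixed integer.

### A.1 A hard family of subspaces

We write $\theta\in(\mathbb R^R)^n$ in blocks $\theta_1,\dots,\theta_n$. Block $v$ is *flat* if $\|\theta_v\|_\infty<\eta$.

**Lemma A.1 (after [9, 10]).** *For every $A\ge1$ there is an $R$ for which the following problem is NP-hard. The input is a rational subspace $V\subset(\mathbb R^R)^n$ such that, for each $\theta\in V$, the sum $\sum_r\theta_{vr}$ does not depend on $v$. One must distinguish between:*

- *(Yes) $V$ contains a vector each of whose blocks is a standard basis vector;*
- *(No) every $\theta\in V$ with $\|\theta\|^2\le A^2n$ has at least $(1-\eta)n$ flat blocks.*

*Proof.* Set $b=2A^2/\eta$ and $M=9b/\eta^2$. Apply Theorem D.1 with

$$\zeta=\frac{\eta^2}{16M^2},\qquad F=F(\zeta),\qquad \chi=\frac{\eta^2}{16M^2F^4}.$$

Define $V$ by the equations

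$$\sum_{r\in\pi_{ev}^{-1}(j)}\theta_{vr}=\sum_{r\in\pi_{ev'}^{-1}(j)}\theta_{v'r}\qquad\text{for all edges }e=vv'\text{ and all }j.$$

Summing over $j$ and using connectivity shows that all block sums agree. An assignment satisfying every edge gives the vector required in the Yes case.

Suppose that $\theta\in V$ has $\|\theta\|^2\le A^2n$ and more than $\eta n$ non-flat blocks. By Markov's inequality, there is a set $Z$ of at least $\eta n/2$ non-flat blocks with $\|\theta_v\|^2\le b$. It spans at least $\eta^2|E|/8$ edges. For $v\in Z$ let

$$I_v=\{r:|\theta_{vr}|\ge\eta/3\},\qquad I'_v=\{r:|\theta_{vr}|\ge\eta/(3F)\}.$$

Then $1\le|I_v|\le M$ and $|I'_v|\le MF^2$. By smoothness and a union bound, at most $\chi M^2F^4|E|$ edges $e$ have an endpoint $v\in Z$ for which $\pi_{ev}$ is not injective on $I'_v$. After discarding them, at least $\eta^2|E|/16$ edges remain inside $Z$.

Let $e=vv'$ be a remaining edge. Choose $r$ with $|\theta_{vr}|\ge\eta$, and put $j=\pi_{ev}(r)$. The other elements of $\pi_{ev}^{-1}(j)$ lie outside $I'_v$, so the sum over this fiber has absolute value at least $2\eta/3$. The same then holds for $\pi_{ev'}^{-1}(j)$. That fiber contains at most one element of $I'_{v'}$, and its other elements contribute at most $\eta/3$. Hence it meets $I_{v'}$.

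Independent uniform labels from the sets $I_v$ therefore satisfy each remaining edge with probability at least $M^{-2}$. So some assignment satisfies at least a fraction $\zeta$ of all edges, which excludes the No case of Theorem D.1. ∎

### A.2 The transport instance

We first work in normalized units. The weight $\alpha$ is replaced by a fixed rational $\beta>0$, and we consider affine predictors whose gradient has norm at most a fixed integer $\Lambda\ge1$. Fix $c\in\{1,c_p\}$, so that $c=2$ occurs only when $p=1$.

Take $V$ from Lemma A.1 with $A=2\Lambda/\eta$. Let $P$ be the orthogonal projection onto $V$, and let $\mathbf e_{vr}$ be the standard basis of $(\mathbb R^R)^n$. Set

$$\rho=\lceil\sqrt n\,\rceil/\eta,\qquad m=20\Lambda\rho^2/\eta,\qquad T=nm,\qquad \omega=\eta/R .$$

Let $Q$ be the least integer with $Q\min(\beta,\omega^2)>(\beta+2)T$. A *level* $\ell\in\{1,\dots,T\}$ belongs to block $v(\ell)=\lceil\ell/m\rceil$.

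The samples consist of the following sites in $\mathbb R\times(\mathbb R^R)^n$. We call $a_0,a_1,a_2$ *anchors*.

| Site | Position | Label | Source copies | Target copies |
|---|---|---|---|---|
| $x_{\ell r}$, for $\ell\le T$ and $r\le R$ | $(\ell,\ \rho P\mathbf e_{v(\ell)r})$ | $\ell$ | $1$ | $1$ |
| $a_0$ | $(0,0)$ | $0$ | $Q+1$ | $Q$ |
| $a_1$ | $(T+1,0)$ | $T+1$ | $Q$ | $Q+1$ |
| $a_2$, only if $c=2$ | $(-2,\ -\rho P\sum_r\mathbf e_{1r})$ | $-1$ | $Q$ | $Q$ |

The two samples have the same size $N$ and differ in one input. They are rational and can be computed in polynomial time.

Write $y(x)$ for the label of site $x$. It equals $\max(t,-1)$, where $t$ is the first coordinate of $x$. Thus $y$ is 1-Lipschitz, and it is linear on the sites when $c=1$.

**Lemma A.2.** *In the Yes case, some linear $f$ with gradient norm at most $1+\eta$ has $NJ(f)\le((1+\eta)\beta+\eta)T$.*

*Proof.* Let $\theta\in V$ be such that block $v$ is the basis vector with index $r_v$. Put

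$$f(t,\xi)=t-\langle\theta,\xi\rangle/\rho .$$

Its squared gradient norm is $1+n/\rho^2\le1+\eta^2$. We have $f(x_{\ell r})=\ell-\theta_{v(\ell)r}$, and $f=y$ at every anchor.

Consider the path that starts at $a_0$, visits $x_{\ell,r_{v(\ell)}}$ for $\ell=1,\dots,T$, and ends at $a_1$. Match one source copy of each site on the path, except the last, to a target copy of the next site. Match every other point to a copy of itself. All label losses vanish, except for a loss of $1\le\eta T$ on the last step.

The $n$ steps that enter a block and the last step have length at most $3\rho$. All other steps have length $1$. Hence $ND\le T+18n\rho^2\le(1+\eta)T$. ∎

**Lemma A.3.** *In the No case, every affine $f$ with gradient norm at most $\Lambda$ has $NJ(f)\ge(1-6\eta)(\beta+c)T$.*

*Proof.* By Birkhoff's theorem, $NJ(f)$ is the total cost of a perfect matching. We may assume that this cost is at most $(\beta+2)T$. Let $g=y-f$.

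*Step 1: the anchors are nearly fitted.* Each anchor $a$ is at distance at least $1$ from all other sites. Each of its target copies therefore costs at least $\min(\beta,|g(a)|^p)$. The choice of $Q$ forces $|g(a)|\le\omega$.

Write $f(t,\xi)=t-h(t)-\langle w,\xi\rangle$, with $h$ affine and $\|w\|\le\Lambda$. Put $\theta=\rho Pw\in V$. Then

$$g(x_{\ell r})=h(\ell)+\theta_{v(\ell)r},\qquad g(a_0)=h(0),\qquad g(a_1)=h(T+1).$$

It follows that $|h|\le\omega$ on $[0,T+1]$, and that $|h(-2)|\le2\omega$.

If $c=2$, we also have $g(a_2)=1+h(-2)-\sum_r\theta_{1r}$. All block sums are equal, so each is at least $1-3\omega$. Consequently, when $c=2$,

$$\sum_r|g(x_{\ell r})|\ge1-3\omega-R\omega\ge1-4\eta\qquad\text{for every level }\ell.\tag{3}$$

*Step 2: most blocks are flat.* Since $\|\theta\|\le\rho\Lambda\le A\sqrt n$, at least $(1-\eta)n$ blocks are flat. Call $x_{\ell r}$ a *flat site* if its block is flat. Then

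$$|g|\le2\eta\ \text{ at flat sites},\qquad |g|\le\rho\Lambda+1\le\eta^2m\ \text{ at all sites}.\tag{4}$$

Call a level *good* if it lies in a flat block and is not among the last $\eta m$ levels of that block. There are at least $(1-2\eta)T$ good levels.

*Step 3: each crossing of a good level has a price.* Consider a matched pair with source site $x$ and target site $x'$. Say that it *crosses* level $\ell$ if $y(x)<\ell\le y(x')$. Let $k$ be the number of good levels that it crosses, and let $\sigma=y(x')-y(x)\in\mathbb Z$. Then $k\le|\sigma|\le|\sigma|^p$. Since $y$ is 1-Lipschitz, the pair costs at least $\beta|\sigma|^p+|\sigma-g(x')|^p$. We claim that

$$\text{cost of the pair}\ \ge\ (\beta+1-4\eta)\,k+\mathbf 1_{\{x'\text{ is flat}\}}\,|g(x')|^p.\tag{5}$$

Suppose first that $x'$ is flat, and write $g$ for $g(x')$. If $\sigma=0$, the claim is immediate. If $|\sigma|\ge1$, then (4) gives

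$$|\sigma-g|\ge(1-4\eta)|\sigma|+|g|\qquad\text{and}\qquad(\sigma-g)^2\ge(1-4\eta)|\sigma|+g^2 .$$

These prove (5) for $p=1$ and $p=2$ respectively.

Suppose now that $x'$ is not flat, which includes the case of an anchor. If $k=0$, there is nothing to prove. Otherwise the pair crosses a good level and lands beyond the end of that level's block, so $\sigma\ge\eta m$. By (4), $|g(x')|\le\eta\sigma$. Hence $|\sigma-g(x')|^p\ge(1-2\eta)\sigma$, and (5) follows.

*Step 4: summation.* For each level $\ell$, the target has one more point with $y\ge\ell$ than the source. Every level is therefore crossed by some pair. Summing (5) over the matching gives

$$NJ(f)\ge(\beta+1-4\eta)(1-2\eta)T+\sum_{x_{\ell r}\text{ flat}}|g(x_{\ell r})|^p .$$

The first term is at least $(1-6\eta)(\beta+1)T$, which settles the case $c=1$. If $c=2$, then $p=1$, and (3) shows that the second term is at least $(1-\eta)(1-4\eta)T\ge(1-6\eta)T$. ∎

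### A.3 Rescaling and the Gaussian kernel

Given $\alpha,\lambda,L$, set

$$\lambda'=\lambda/(1+\eta),\qquad\beta=\alpha/\lambda'^{\,p},\qquad\Lambda=\lceil L/\lambda'\rceil .$$

All sites have norm at most $X=T+2+\rho R$. Let $s=\eta/(\Lambda NX^2)$. Multiply the inputs by $s$ and the labels by $s\lambda'$. The new inputs lie in the unit ball.

A normalized predictor $f$ corresponds to the predictor $x\mapsto s\lambda'f(x/s)$. This correspondence multiplies gradients by $\lambda'$. The new objective, with weight $\alpha$, equals $(s\lambda')^p$ times the normalized objective. We measure it in units of $u_0=(s\lambda')^pT/N$.

For the linear kernel, Lemmas A.2 and A.3 now give

$$\text{Yes: }\ \min_{\mathcal H_\lambda}\frac{J}{u_0}\le\frac{\alpha}{\lambda^p}+o(1),\qquad\quad\text{No: }\ \min_{\mathcal H_L}\frac{J}{u_0}\ge\frac{\alpha}{\lambda^p}+c-o(1).\tag{6}$$

Here $o(1)$ tends to zero with $\eta$, uniformly over the instances.

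For the Gaussian kernel, use the feature map $\Phi(x)=e^{-\|x\|^2/2}\bigoplus_{k\ge0}x^{\otimes k}/\sqrt{k!}$. With $z=\|x\|^2$, the inequality $2e^{-z/2}\ge2-z$ gives

$$\|\Phi(x)-(1,x,0,\dots)\|^2=2+z-2e^{-z/2}(1+z)\le z^2 .$$

So the member of $\mathcal H_L$ with weight vector $(w_0,w_1,\dots)$ is within $Ls^2X^2$, on the samples, of the affine function $w_0+\langle w_1,x\rangle$, and $\|w_1\|\le L$. Conversely, each linear function of norm at most $\lambda$ is this close to a member of $\mathcal H_\lambda$, namely the one with weight vector $(0,w_1,0,\dots)$.

By Minkowski's inequality, $J(f)^{1/p}$ is 1-Lipschitz in $f$ for the supremum norm on the target sample. Moreover,

$$Ls^2X^2\le\eta s\lambda'/N\le\eta\,u_0^{1/p}.$$

Passing between a Gaussian predictor and its affine approximation therefore changes $(J/u_0)^{1/p}$ by at most $\eta$. Since Lemma A.3 covers affine predictors, (6) holds for the Gaussian kernel as well.

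Finally, choose a rational $b_0>\alpha/\lambda^p$ such that $b_0(1+c\lambda^p/\alpha-\varepsilon)<\alpha/\lambda^p+c$. Take $\eta$ small enough, and put $\tau=b_0u_0$. The choice $c=c_p$ gives the main statement. The choice $c=1$ gives the statement about exactly fitted source labels. ∎

## Appendix B: Algorithm and proof of Theorem 4.1

Put $k=q^4$ and

$$z_{ij}=\frac{\Phi(x_j^t)-\Phi(x_i^s)}{\|x_j^t-x_i^s\|},$$

with $z_{ij}=0$ when the two inputs coincide. Then $\|z_{ij}\|\le1$.

**Algorithm 1.**

1. Enumerate all lists $z_1,\dots,z_k$ of vectors $z_{ij}$, and all integers $a_1,\dots,a_k\in\{-q,\dots,q-1\}$.
2. For each choice, form the convex cell
$$K=\{w:\ \|w\|\le L,\ \ a_lL/q\le\langle w,z_l\rangle\le(a_l+1)L/q\ \text{ for all }l\le k\}.$$
If $K$ is nonempty, minimize the source loss $S$ over $K$.
3. Return the minimizer with the smallest value of $J$.

*Proof of the guarantee.* Fix $f=\langle w,\Phi\rangle\in\mathcal H_L$ and $\gamma\in\Delta$. Write $D,B,U,J$ for their values at this pair. The norms $\|\cdot\|_p$ below are those of $L^p(\gamma)$.

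*Step 1: a good cell exists.* We use Maurey's sampling argument [11], with length-dependent weights as in [12]. Suppose $D>0$. Let $z$ equal $z_{ij}$ with probability $\gamma_{ij}\|x_i^s-x_j^t\|^p/D$. For independent copies $z_1,\dots,z_k$ of $z$,

$$\mathbb E\,\Big\|\frac1k\sum_lz_l\otimes z_l-\mathbb E[z\otimes z]\Big\|_{\mathrm{HS}}^2\le\frac1k .$$

Fix a list for which this Hilbert–Schmidt norm is at most $q^{-2}$, and a cell $K$ for that list that contains $w$. Let $f'=\langle w',\Phi\rangle$ be the source minimizer over $K$, and put $v=w'-w$. Since $|\langle v,z_l\rangle|\le L/q$ and $\|v\|\le2L$, we get $\mathbb E\langle v,z\rangle^2\le5L^2/q^2$.

Define $\delta_{ij}=\langle v,\Phi(x_j^t)-\Phi(x_i^s)\rangle$. Then $\|\delta\|_p^p=D\,\mathbb E|\langle v,z\rangle|^p$, so

$$\|\delta\|_p\le(3L/q)\,D^{1/p}\le3(\kappa J)^{1/p}/q.\tag{7}$$

If $D=0$, then (7) holds for any cell containing $w$.

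*Step 2: comparison inside the cell.* Define

$$r_{ij}=y_i-f(x_j^t),\qquad u_{ij}=f(x_j^t)-f(x_i^s),\qquad g_{ij}=f'(x_i^s)-f(x_i^s).$$

Then $\|r\|_p^p=B$ and $\|u\|_p^p=U$. The source residuals of $f$ and $f'$ are $r+u$ and $r+u-g$. We claim that

$$\|r-g\|_p^p\le B+c_pU.\tag{8}$$

For $p=1$, the minimality of $f'$ gives

$$\|r-g\|_1\le\|r+u-g\|_1+\|u\|_1\le\|r+u\|_1+\|u\|_1\le B+2U .$$

For $p=2$, the convexity of $K$ shows that $t\mapsto\|r+u-tg\|_2^2$ is minimized on $[0,1]$ at $t=1$. Hence $\langle r+u-g,g\rangle\ge0$, and

$$\|r-g\|_2^2\le\|r\|_2^2+2\langle u,g\rangle-\|g\|_2^2\le B+U .$$

*Step 3: conclusion.* The residual $y_i-f'(x_j^t)$ equals $(r-g-\delta)_{ij}$. For $p=1$, (7) and (8) give

$$B(f',\gamma)\le B+2U+3\kappa J/q .$$

For $p=2$, they give, together with $B+U\le(1+\kappa)J$,

$$B(f',\gamma)\le B+U+\frac{6\sqrt{\kappa(1+\kappa)}}{q}J+\frac{9\kappa}{q^2}J\le B+U+\frac{15(1+\kappa)}{q}J .$$

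In both cases, $J(\hat f)\le J(f',\gamma)\le(1+\varepsilon)J+c_pU$. ∎

## Appendix C: Proof of Proposition 4.4

Let $(f^*,\gamma)$ be optimal, with $\gamma$ a vertex of $\Delta$. Its entries are multiples of $1/(N_sN_t)$. Let $\sigma_j\in\{-1,1\}$ be the sign of $f_S(x_j^t)$, with ties broken arbitrarily. Let $\pi$ be the $\gamma$-mass of the pairs with $y_i\ne\sigma_j$. On such pairs $|y_i-f_S(x_j^t)|\ge1$. By (2) and the Cauchy–Schwarz inequality,

$$\pi\le B(f_S,\gamma)\le(1+4\kappa)\mathrm{OPT}.$$

For every $f=\langle w,\Phi\rangle$,

$$B(f,\gamma)=\frac1{N_t}\sum_j\big(\sigma_j-f(x_j^t)\big)^2+4\pi\langle w,z\rangle,\tag{9}$$

where $z$ is a convex combination of the vectors $\sigma_j\Phi(x_j^t)$ that does not depend on $f$. These vectors have norm at most $1$. By sampling as in Appendix B, some average $\hat z$ of $k$ of them satisfies $\|z-\hat z\|\le k^{-1/2}$.

Replacing $z$ by $\hat z$ changes the right side of (9) by at most $4\pi L/\sqrt k$ on $\mathcal H_L$. A minimizer $f'\in\mathcal H_L$ of the modified convex function therefore has

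$$J(f')\le\mathrm{OPT}+8\pi L/\sqrt k .$$

Take $k=\lceil(8L(1+4\kappa)/\varepsilon)^2\rceil$. Enumerate the at most $(N_sN_t+1)N_t^k$ possible pairs $(\pi,\hat z)$, and return the minimizer with the smallest $J$. ∎

## Appendix D: Smooth Label Cover

We state the external result used in Lemma A.1. An instance consists of a connected regular graph with vertex set $[n]$ and edge set $E$, together with a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. An assignment $(r_v)$ satisfies $e=vv'$ if $\pi_{ev}(r_v)=\pi_{ev'}(r_{v'})$.

**Theorem D.1 ([9]; see [10, Theorem 2.1]).** *For every $\zeta>0$ there is an integer $F=F(\zeta)$ such that, for every $\chi>0$, there are $R$ and $R'$ with the following property. It is NP-hard to distinguish fully satisfiable instances from instances in which every assignment satisfies less than a fraction $\zeta$ of the edges. This remains true for instances in which:*

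1. *for every vertex $v$ and all $r\ne r'$, at most a fraction $\chi$ of the edges $e$ at $v$ have $\pi_{ev}(r)=\pi_{ev}(r')$;*
2. *every fiber $\pi_{ev}^{-1}(j)$ has at most $F$ elements;*
3. *every set of $\delta n$ vertices spans at least $\delta^2|E|/2$ edges.*

We use the third property only for $\delta\ge\eta/2$.
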